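\documentclass[prb,aps,12pt,a4paper]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\bf Asymptotic scale invariance of level statistics for real critical power-law random matrices with a Cauchy-broadened diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the level statistics of real symmetric $N\times N$ random matrices with independent entries. The hopping elements are Gaussian with variance $b^2{\cal F}(|i-j|)$, and the profile is critical: ${\cal F}>0$ and $\sum_r(r^2{\cal F}(r)-1)^2<\infty$. Each diagonal element is a Gaussian variable plus a Cauchy variable of an arbitrary fixed width $\gamma>0$. For every $b>0$ we prove that the local level statistics is asymptotically independent of the size. More precisely, the difference between the statistics at sizes $N$ and $N'$ tends to zero, in measure with respect to the energy, as $N\to\infty$ with $1\le N'/N\le{\rm const}$. No expansion in $b$ is used. The proof rests on a hidden symmetry of the large-scale theory: the position operator may be shifted by a function of the Hamiltonian. We derive this symmetry from an entropy bound, and obtain dilations as its commutator with the addition of a smooth potential. Convergence of the statistics along the whole sequence $N\to\infty$ is not proved.
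\end{abstract}

\maketitle

\section{Introduction}

The energy levels of a large disordered system are uncorrelated in an insulator and obey the Wigner--Dyson statistics in a metal. At the Anderson transition a third, critical, statistics is expected. Its defining property is that it {\it does not depend on the size of the sample} \cite{Shk}, although it does depend on the boundary conditions \cite{BMP}. This property is routinely used to locate transitions numerically, and it is a basic assumption of the scaling theory.

The standard testing ground for critical statistics is the power law banded random matrix (PLBRM) ensemble \cite{MF,ME,Lev}, with hopping variance $\langle H_{ij}^2\rangle\simeq b^2/|i-j|^2$. It is believed to be critical at every $b$. For $b\gg1$ the evidence comes from the nonlinear sigma-model \cite{MF}. For $b\ll1$ Yevtushenko and Kravtsov \cite{YK} developed a virial expansion in the number of interacting levels. They found that individual three-level diagrams diverge as $\log^2N$. The divergences cancel in the orthogonal and unitary classes but not in the crossover between them, and they asked whether the cancellation persists at higher orders. The three-level terms were studied further in Refs.~\cite{KYC,KrYC}. Recent numerical work covers the whole range of $b$ \cite{JHKAV}.

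These logarithms show that size independence is not a matter of dimensional analysis. The power law has no scale, but the lattice spacing and the width of the diagonal disorder provide one. A change of $N$ is a change of this microscopic cutoff, and one has to show that the levels in a window of width $1/N$ do not feel it.

Rigorous results on power-law hopping mostly concern the two sides of the transition \cite{AM,FYY}, and the same is true of its hierarchical version \cite{vSW}. Intermediate limit laws are known when a parameter is tuned with $N$, as for band matrices at the threshold bandwidth \cite{GR}. They are also known for the solvable model of Moshe, Neuberger and Shapiro \cite{MNS,Joh}, which is a PLBRM whose sites form a special interacting gas \cite{KM}. We know of no published proof of size independence for a critical PLBRM on a lattice.

The goal of this paper is to prove asymptotic size independence at {\it arbitrary} $b$. We do so in the orthogonal class, with an arbitrarily small Cauchy broadening of the diagonal elements. Two problems have to be solved: i) to control all length scales at once, without a small parameter; ii) to find a reason why the cutoff is forgotten.

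The first problem is solved by an exact inequality for the conductance in the Lloyd model (Section \ref{secCauchy}). For the second we regard the {\it position operator} $X$ as a random matrix. The Gaussian weight of the hopping is essentially $\exp(-\|[X,H]\|^2/4b^2)$, which is symmetric in $X$ and $H$. This weight is familiar from Refs.~\cite{MNS,KM} and from Hoppe's two-matrix model \cite{Hoppe,KKN}. It is invariant under the shears $X\to X+f(H)$, whose linear case is the parametric level dynamics of Pechukas and Yukawa \cite{PY}. The lattice destroys this invariance, since it freezes the spectrum of $X$. We observe, however, that the freezing costs only a {\it bounded relative entropy per site}. A bounded budget cannot be spent at each of infinitely many scales, and this forces the symmetry to be restored at large scales (Sections \ref{secEntropy}--\ref{secShear}). The argument adapts the entropy production method for interacting particle systems \cite{HS,GPV}.

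A commutator of two shears is a dilation, which gives scale invariance inside a long chain (Section \ref{secDil}). In Section \ref{secBox} we pass to the levels of a closed sample. Examples are given in Section \ref{secEx}.

\section{Basic definitions}

Let $H=H^{(n)}$ be a real symmetric $n\times n$ matrix whose entries with $i\le j$ are independent. The hopping elements are centered Gaussian variables, and
\begin{equation}\label{model}
 H_{ii}=\varepsilon_i+c_i\,;\qquad \E H_{ij}^2=b^2{\cal F}(|i-j|)\,,\quad i\ne j\,.
\end{equation}
Here $\varepsilon_i$ is a standard Gaussian variable, and $c_i$ is an independent Cauchy variable with density $\gamma/[\pi(c^2+\gamma^2)]$. The parameters $b>0$ and $\gamma>0$ are arbitrary and fixed. We write $H^0$ for the Gaussian matrix obtained by omitting the $c_i$. The profile satisfies
\begin{equation}\label{profile}
 {\cal F}(r)>0\,,\qquad \sum_{r\ge1}\xi_r^2<\infty\,,\qquad \xi_r\equiv r^2{\cal F}(r)-1\,.
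\end{equation}
Up to normalization, this includes the profile $1/r^2$ of Ref.~\cite{YK} and the profile $1/(r^2+r_0^2)$ of Ref.~\cite{MF}. Energies will be integrated with the probability density $\varpi(E)=1/[\pi(1+E^2)]$.

Let $f_1,\dots,f_p$ be continuous functions with compact support, and let $\Phi$ be continuous with at most polynomial growth. A {\it local level statistic} is
\[
 {\cal S}_N(E)=\E\,\Phi\Bigl(\Tr f_1\bigl(N(H^{(N)}-E)\bigr),\dots,\Tr f_p\bigl(N(H^{(N)}-E)\bigr)\Bigr).
\]
Our main result is the following.

\begin{theorem}\label{thm1}
For the ensemble (\ref{model},\ref{profile}) with any $b,\gamma>0$, for every local level statistic and every $\lambda>1$,
\[
 \lim_{N\to\infty}\ \max_{N\le N'\le\lambda N}\ \int\bigl|{\cal S}_{N'}(E)-{\cal S}_N(E)\bigr|\,\varpi(E)\,\dd E=0\,.
\]
\end{theorem}

To state the hidden symmetry we look at a long chain on a scale $\ell$, with $1\ll\ell\ll n$. Let $X={\rm diag}(1,\dots,n)$. For a center $(x_0,E)$ put
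\[
 x=(X-x_0)/\ell\,,\qquad h=\ell\,(H-E)\,.
\]
We denote the diagonal entries of $x$ by $x_i$ and the eigenvalues of $h$ by $e_a$. Indices $a,c$ always refer to a real eigenbasis of $h$.

Let ${\cal R}$ be the set of complex rational functions that have no real poles and vanish at infinity. A {\it loop} is a trace
\[
 {\cal O}=\Tr\bigl[u_1(x)\phi_1(h)\cdots u_k(x)\phi_k(h)\bigr],\qquad k\ge2,\quad u_j,\phi_j\in{\cal R}\,.
\]
A {\it local observable} is $F(x,h)=\Phi({\cal O}_1,\dots,{\cal O}_p)$, where $\Phi$ is real and smooth and all its derivatives grow at most polynomially. For real $f,g\in{\cal R}$, the two kinds of shears act on local observables by
\[
 {\cal X}_fF=\partial_\tau F\bigl(x+\tau f(h),h\bigr)\big|_{\tau=0}\,,\qquad
 {\cal V}_gF=\partial_\tau F\bigl(x,h+\tau g(x)\bigr)\big|_{\tau=0}\,.
\]
The brackets $\langle\ldots\rangle_E$ denote the average over the ensemble and over $x_0$ uniform in $[0,n]$. The symbol $\Eb$ includes, in addition, the average over $E$ with the density $\varpi$.

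\begin{theorem}\label{thm2}
Consider the ensemble (\ref{model},\ref{profile}) with any $b,\gamma>0$. Every sequence of sizes $n\to\infty$ has a subsequence along which, for every local observable $F$ and every real $f\in{\cal R}$,
\begin{eqnarray}
 &&\lim_{\ell\to\infty}\limsup_{n}\int\bigl|\langle{\cal X}_fF\rangle_E\bigr|\,\varpi(E)\,\dd E=0\,,\label{shear}\\
 &&\lim_{\ell\to\infty}\limsup_{n}\int\bigl|\ell\,\partial_\ell\langle F\rangle_E\bigr|\,\varpi(E)\,\dd E=0\,.\label{dil}
\end{eqnarray}
\end{theorem}

Until Section \ref{secBox}, the symbol $o(1)$ refers to this order of limits, with all auxiliary parameters fixed, and $o(n)$ means $n\cdot o(1)$. The norm $\|\cdot\|$ is the Hilbert--Schmidt norm, and $(A,B)=\Tr AB$. Constants $C$ may depend on the ensemble and on the test functions, but not on $n,\ell,x_0,E$.

For $u\in{\cal R}$ and symmetric matrices $x,x'$, partial fractions give
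\begin{equation}\label{diff}
 u(x')-u(x)=\sum_j v_j(x)\,(x'-x)\,\tilde v_j(x')\,,
\end{equation}
a finite sum with $v_j,\tilde v_j\in{\cal R}$. Hence ${\cal X}_fF$ and ${\cal V}_gF$ are local observables. So is $\ell\partial_\ell F$, because $su'(s)\in{\cal R}$. The gradient $\nabla_xF$ is the real symmetric part of a finite sum of terms
\begin{equation}\label{grad}
 (\partial\Phi)\ u(x)\phi(h)\,W\,\tilde\phi(h)\tilde u(x)\,.
\end{equation}
Here $W$ is a product of functions from ${\cal R}$ which begins and ends with a function of $x$. The same holds for $\nabla_hF$ with $x$ and $h$ interchanged. Since $x$ and $h$ are symmetric, transposition reverses a product of their functions without changing its norm. We use this without comment.

\section{The method}

\subsection{Averaging over the Cauchy variables}\label{secCauchy}

\begin{lemma}\label{lemC}
Let $K_0$ be a fixed real symmetric matrix and $\Gamma>0$ a diagonal matrix. Let $c$ be diagonal, with independent centered Cauchy entries of widths $\gamma_i\ge0$. Put
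\[
 G=(K_0+c-\ii\Gamma)^{-1},\qquad \check G=\bigl(K_0-\ii\,{\rm diag}(\gamma_i)-\ii\Gamma\bigr)^{-1}.
\]
(a) $\E G=\check G$.

\noindent
(b) If $w$ is diagonal, $0\le w\le\mu\Gamma$, and $a=\Tr w\im\check G$, then
\[
 \E\,2^{\,\Tr (w\im G)/\mu}\le e^{a/\mu}\,,\qquad \E\,\bigl|\Tr w(G-\check G)\bigr|^2\le2\mu a\,.
\]
(c) For every diagonal matrix $\theta$,
\[
 \E\sum_{i,j}\Gamma_i\Gamma_j\,|G_{ij}|^2\,|\theta_i-\theta_j|^2\le\frac{\|[K_0,\theta]\|^2}{\min_i(\Gamma_i+\gamma_i)^2}\,.
\]
\end{lemma}

Part (a) is Lloyd's identity \cite{Lloyd}. Part (b) is a sharp form, for Cauchy variables, of the estimates of Refs.~\cite{Min,GV}. Part (c) is a spin-wave bound in the spirit of Ref.~\cite{MW}. All three are proved in Appendix \ref{appA}. We also use the Ward identity $\im G_{ii}=\sum_j\Gamma_j|G_{ij}|^2$.

We apply the lemma to $h$, conditionally on $H^0$. The widths are then $\ell\gamma$, so that $|\check G_{ii}|\le1/(\ell\gamma)$. By (a), the averaged spectral measure of each site has density at most $C/\ell$. Therefore, for arbitrary functions $u$ and $\phi$,
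\begin{equation}\label{wegner}
 \E\,\|u(x)\phi(h)\|^2\le C\,\|\phi\|_{L^2}^2\ \frac1\ell\sum_i|u(x_i)|^2 .
\end{equation}
Put $\nu=\|(x-\ii)^{-1}(h-\ii)^{-1}\|$ and $\chi=(1+x^2/L^2)^{-1}$, where $L\ge1$. For every $p$ and every interval $I$ of length $\delta$,
\begin{equation}\label{moments}
 \E\,\nu^p\le C_p\,,\qquad \E\bigl(\Tr\chi\,1_I(h)\bigr)^2\le C(1+\delta L)^2 .
\end{equation}
The first bound is (b) with $\Gamma=1$ and $w=(1+x^2)^{-1}$. The second is (b) with $\Gamma=\delta$ and $w=\delta\chi$, at an energy in $I$. Note that $\|u(x)\phi(h)\|\le C\nu$ for $u,\phi\in{\cal R}$. Thus loops, and the trace norms of the matrix products in (\ref{grad}), are at most $C\nu^2$.

After averaging over $H^0$, the right-hand side of (c) is at most $C{\cal D}(\theta)$, where
\[
 {\cal D}(\theta)=\sum_{i\ne j}\frac{|\theta_i-\theta_j|^2}{(i-j)^2}\,.
\]
If $\theta=u(x/L)$ with $u\in{\cal R}$ and $L\ge1$, then Eq.~(\ref{diff}) gives ${\cal D}(\theta)\le C(\Tr\chi/L\ell)^2$. Hence, uniformly in $L$,
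\begin{equation}\label{Dbound}
 {\cal D}(\theta)\le C\,,\qquad \frac1n\int_{\mathbb R}{\cal D}(\theta)\,\dd x_0\le C\,.
\end{equation}

We need (c) in a frequency-resolved form. For diagonal $\theta$ independent of $H$ and $E$, and for $0<\omega\le\ell$,
\begin{equation}\label{tail}
 \int\varpi(E)\,\dd E\ \E\sum_{a,c}\frac{|\theta_{ac}|^2}{1+e_c^2}\,\min\Bigl(1,\frac{(e_a-e_c)^2}{\omega^2}\Bigr)\le\frac{C\,{\cal D}(\theta)}{\omega}\,.
\end{equation}
Indeed, with $\Gamma=\omega$ the sum in (c) equals
\[
 \sum_{a,c}\frac{|\theta_{ac}|^2\,\omega^2(e_a-e_c)^2}{(e_a^2+\omega^2)(e_c^2+\omega^2)}
 \ \ge\ \frac1C\sum_{a,c}|\theta_{ac}|^2\,1_{|e_c|\le\omega}\min\Bigl(1,\frac{(e_a-e_c)^2}{\omega^2}\Bigr).
\]
Only the indicator on the right depends on $E$. Let $E_c$ be the eigenvalue of $H$ that corresponds to $e_c$. The $\varpi$-average of the indicator is at least $\omega\varpi(E_c)/(C\ell)$, while that of $(1+e_c^2)^{-1}$ is at most $C\varpi(E_c)/\ell$. This proves (\ref{tail}).

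\subsection{The position operator as a random matrix}\label{secEntropy}

On pairs $(Y,H)$ of real symmetric $n\times n$ matrices consider the probability measure
\[
 \dd{\sf Q}=\frac1{\cal Z}\,\frac{e^{-{\cal E}(Y,H)}}{\det(1+H^2)}\,\dd Y\,\dd H\,,\qquad
 {\cal E}=\frac{\|[Y,H]\|^2}{4b^2}+\frac{\|Y\|^2}{2n^2}\,,
\]
where $\dd Y=\prod_{i\le j}\dd Y_{ij}$. Under ${\sf Q}$, the matrix $Y$ is Gaussian given $H$.

We compare ${\sf Q}$ with our ensemble. Let $\tilde X$ be obtained from $X$ by adding to its diagonal entries independent variables, uniform in $[-1/4,1/4]$. Let $O$ be an independent Haar orthogonal matrix. Let ${\sf P}$ be the law of $(O\tilde XO^T,OHO^T)$.

\begin{lemma}\label{lemS}
The relative entropy of ${\sf P}$ with respect to ${\sf Q}$ is at most $Cn$.
\end{lemma}

{\it Proof.} In terms of ordered eigenvalues, $\dd H=v_n\prod_{a<c}|E_a-E_c|\,\prod_a\dd E_a\,\dd O$ with a constant $v_n$. Integrate over $Y$ in the eigenbasis of $H$. Each diagonal entry gives $\sqrt{2\pi}\,n$. Each off-diagonal entry gives at most $\sqrt{2\pi}\,b/|E_a-E_c|$, which cancels the Vandermonde factor. Thus
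\[
 {\cal Z}\le v_n\,(\sqrt{2\pi}\,b)^{n(n-1)/2}\,\frac{(\sqrt{2\pi}\,n)^n\pi^n}{n!}\le v_n\,(\sqrt{2\pi}\,b)^{n(n-1)/2}\,e^{Cn}.
\]
The density $p(H)$ of the ensemble (\ref{model}) is invariant under conjugation by diagonal sign matrices. Hence the density of ${\sf P}$ at the point $(O\tilde XO^T,OHO^T)$ is
\[
 \frac{2^n\,p(H)}{v_n\prod_{i<j}|\tilde X_i-\tilde X_j|}\,.
\]
Collect in $\log(\dd{\sf P}/\dd{\sf Q})$ the terms that belong to a pair $i<j$, and average over $H_{ij}$. With $r=j-i$, the result is
\[
 \tfrac12(k_{ij}^2-1)-\log k_{ij}\,,\qquad k_{ij}^2=(\tilde X_i-\tilde X_j)^2{\cal F}(r)\,.
\]
The numbers $k_{ij}$ are bounded away from $0$ and $\infty$, so this is at most $C(k_{ij}^2-1)^2\le C(\xi_r^2+r^{-2})$. The sum over pairs is at most $Cn$.

The remaining terms are also at most $Cn$ on average. The density of $H_{ii}$ is bounded, and $\|\tilde X\|^2/2n^2\le n$. Finally, Hadamard's inequality gives $\E\log\det(1+H^2)\le\sum_i\E\log(1+(H^2)_{ii})\le Cn$. \hfill$\Box$

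\medskip
The cancellation of all terms of order $n^2$ is the step where the precise form of the critical profile matters.

\subsection{Selection of large scales}

Start from ${\sf P}$, keep $H$ fixed, and let $Y$ relax by the Ornstein--Uhlenbeck dynamics
\begin{equation}\label{OU}
 \dd Y_t=-\nabla_Y{\cal E}\,\dd t+\sqrt2\,\dd B_t\,.
\end{equation}
Here $B_t$ is a standard Brownian motion for the Hilbert--Schmidt scalar product. Let $\rho_t$ be the density of the conditional law of $Y_t$ given $H$, with respect to the conditional law under ${\sf Q}$. Put $S(t)=\E\log\rho_t(Y_t)$ and $I(t)=\E\|\nabla\log\rho_t(Y_t)\|^2$. By Lemma \ref{lemS} and the chain rule for entropy, $0\le S(0)\le Cn$.

We use three standard facts about this dynamics \cite{BGL,OV}, applied at fixed $H$ and then averaged:
\begin{itemize}
\item $S'=-I$;
\item $I$ is non-increasing;
\item for $s<t$, the laws at times $s$ and $t$ have a coupling, with the same $H$, whose mean square distance is at most $(t-s)\,(S(s)-S(t))$.
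\end{itemize}
The third fact follows from the bound $W_2\le\int_s^t\sqrt{I}$ on the Wasserstein distance \cite{OV} and the Cauchy--Schwarz inequality.

By Helly's theorem, $S(t)/n$ converges for every $t$ along a subsequence of sizes. This is the subsequence in Theorem \ref{thm2}. The limit is bounded and monotone, so its increments vanish at large times.

All our functions of $(x,h)$ are covariant under simultaneous conjugation, so we suppress $O$. Pass to scaled variables $x^\tau=(Y_{\ell^2\tau}-x_0)/\ell$. The scaled dynamics has the form (\ref{OU}), and the linear part of its drift is $-{\cal A}$, where
\[
 {\cal A}Z=\frac1{2b^2}[h,[h,Z]]+\frac{\ell^2}{n^2}Z\,,\qquad {\cal A}\ge0\,.
\]
Let $\Xi=\ell\,\nabla\log\rho_{\ell^2}(Y_{\ell^2})$ be the scaled logarithmic gradient at time $\tau=1$.

\begin{lemma}\label{lemR}
(i) $\E\|\Xi\|^2=o(n)$. (ii) Uniformly for $\tau$ in a bounded interval $[1,T]$, the matrix $x^\tau$ can be coupled to the lattice operator $x$, with the same $h$, so that $\E\|x^\tau-x\|^2=o(n)$.
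\end{lemma}

{\it Proof.} (i) We have $\ell^2I(\ell^2)\le2\,(S(\ell^2/2)-S(\ell^2))=o(n)$.

(ii) Go from $X$ to $\tilde X$, then to time $\ell$, then to time $\ell^2\tau$. The root mean square distance is at most
\[
 \sqrt n+\sqrt{\ell\,S(0)}+\sqrt{T\ell^2\,\bigl(S(\ell)-S(T\ell^2)\bigr)}=\ell\sqrt n\cdot o(1)\,.\qquad\Box
\]

To turn these global bounds into local ones, take any symmetric $Y$ and any matrix $Z$, both independent of the center $(x_0,E)$, and put $x'=(Y-x_0)/\ell$. Integrating first over $E$ and then over $x_0$ gives
\begin{equation}\label{resol}
 \int\!\!\int\|\phi(h)\,u(x')\,Z\|^2\,\dd E\,\dd x_0=\|\phi\|_{L^2}^2\,\|u\|_{L^2}^2\,\|Z\|^2 .
\end{equation}
Combine this with Eq.~(\ref{diff}) and Lemma \ref{lemR}(ii). In the coupling,
\begin{equation}\label{cont}
 \Eb\,\bigl\|\phi(h)\bigl(u(x^\tau)-u(x)\bigr)\bigr\|^2=o(1)\,,\qquad u\in{\cal R},\ \ \phi\in L^2 .
\end{equation}
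In particular $\Eb\,\nu(x^\tau)^2\le C+o(1)$.

Now replace $x$ by $x^\tau$ in a loop, or in the matrix product (\ref{grad}), one factor at a time. Each difference contains one small factor of the type (\ref{cont}) and another factor of Hilbert--Schmidt norm at most $C(\nu(x)+\nu(x^\tau))$. If $\Phi$ has compact support, it follows that
\begin{equation}\label{cont2}
 \Eb\,\bigl\|\nabla_xF(x^\tau,h)-\nabla_xF(x,h)\bigr\|_{\rm tr}=o(1)\,.
\end{equation}

\section{The case of shears}\label{secShear}

In this section we prove Eq.~(\ref{shear}). The dynamics (\ref{OU}) has practically no restoring force in directions that commute with $h$, so after a long time its law is insensitive to shifts in such directions. We need a direction of this kind that is localized in space and looks like $f(h)$ near the center.

By (\ref{moments}) we may assume that $\Phi$ has compact support. Then $\|\nabla_xF\|_{\rm tr}\le C\nu^2$, so by uniform approximation we may replace $f$ by a bounded real function with compact support. Fix a small $\delta>0$ and a large $A$, and put
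\[
 L=\delta^{-2},\qquad t=\delta^{-5/2},\qquad \kappa=\delta^{1/4}.
\]
In this section the constants $C$ do not depend on $\delta$ or $A$.

\subsection{A slow direction}

For a symmetric matrix $x$ put $q=(1+\ii x/L)^{-1}$ and $\chi=qq^\dagger=\re q$. Here and below $\re$ is taken entrywise. Let $J$ be a bounded interval containing the $1$-neighborhood of the support of $f$. Put $\Pi=1_J(h)$ and ${\cal T}=\Tr\Pi\chi$. Choose a smooth function $0\le\varsigma\le1$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define the symmetric matrix $\Theta(x)$ by
\[
 \Theta_{ac}=\varsigma({\cal T}/A)\ \frac{f(e_a)+f(e_c)}2\ 1_{|e_a-e_c|\le\delta}\ \chi_{ac}\,.
\]
Let $D\Theta[Z]$ be its derivative with respect to $x$ in the direction $Z$. Put $|D\Theta|^2=\sum_Z\|D\Theta[Z]\|^2$, the sum being over an orthonormal basis of symmetric matrices.

We claim that at $x^\tau$, uniformly for $1\le\tau\le1+t$ and up to errors $o(1)$,
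\begin{equation}\label{three}
 \Eb\|\Theta\|^2\le CL\,,\qquad \Eb\|[h,\Theta]\|^2\le C\delta\,,\qquad \Eb|D\Theta|^2\le C\delta\,.
\end{equation}
Consider first the lattice operator $x$. The first bound follows from $\|\Theta\|^2\le C\varsigma^2{\cal T}$ and (\ref{wegner}). The second is (\ref{tail}) with $\omega=\delta$.

For the third, note that $Dq[Z]=-\ii\,qZq/L$. Therefore $\sum_Z|(D\chi[Z])_{ac}|^2\le\chi_{aa}\chi_{cc}/L^2$ and $\|\nabla{\cal T}\|^2\le{\cal T}/L^2$, and so
\begin{equation}\label{major}
 |D\Theta|^2\le\frac C{L^2}\Bigl(1+\varsigma^2\sum_{e_a,e_c\in J,\ |e_a-e_c|\le\delta}\chi_{aa}\chi_{cc}\Bigr).
\end{equation}
Cover $J$ by $C/\delta$ intervals of length $\delta$. By (\ref{moments}), the mean of the sum is at most $C\delta L^2$.

Because of the cutoff, $\|\Theta\|^2$, $\|[h,\Theta]\|^2$ and the right-hand side of (\ref{major}) are bounded by constants depending on $A$. By (\ref{cont}) with $\phi=1_J$, their values at $x^\tau$ and at $x$ differ by $o(1)$ in probability. (For the last of them use $\chi_{aa}=\|q|a\rangle\|^2$.) This proves (\ref{three}).

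\subsection{Displacement of the slow direction}

Now let $x^1$ and $x^{1+t}$ be two points of one trajectory of the dynamics. We show that
\begin{equation}\label{displ}
 \Eb\,\|\Theta(x^{1+t})-\Theta(x^1)\|^2\le Ct\delta+o(1)\,.
\end{equation}
This is the usual bound for a reversible diffusion, with a correction for the lack of equilibrium. Let $P_s$ be the scaled semigroup and ${\cal L}$ its generator. The left-hand side equals
\[
 \Eb\|\Theta(x^{1+t})\|^2-\Eb\|\Theta(x^1)\|^2-2\int_0^t\Eb\,(\Theta,{\cal L}P_s\Theta)(x^1)\,\dd s\,.
\]
The first difference is $o(1)$, since both terms are within $o(1)$ of the lattice value. Integration by parts against the law of $x^1$ gives
\[
 -\Eb\,(\Theta,{\cal L}P_s\Theta)=\Eb\sum_Z\bigl(D\Theta[Z],DP_s\Theta[Z]\bigr)+\Eb\,\bigl(\Theta,DP_s\Theta[\Xi]\bigr).
\]
The dynamics is linear, so $DP_s\Theta[Z]=P_s(D\Theta[e^{-s{\cal A}}Z])$, and $e^{-s{\cal A}}$ is a contraction. By (\ref{three}), the first term is at most $C\delta+o(1)$.

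For the second term use $\|\Theta\|\le C_A$ and $\|D\Theta[Z]\|\le C_A\|\Pi qZ\|$. The matrix $e^{-s{\cal A}}\Xi$ does not depend on the center. By Eq.~(\ref{resol}) and Lemma \ref{lemR}(i), this term is $o(1)$. This proves (\ref{displ}).

\subsection{Gaussian averaging}

Let $F_y(x,h)=F(x-y,h)$. The averages $\langle{\cal X}_fF_y\rangle_E$ and $\langle{\cal X}_fF\rangle_E$ differ by $O(\ell|y|/n)$. In this subsection $\Eb$ also includes a uniform average over $|y|\le\kappa L$.

Let $\sigma(E)$ be the sign of $\langle{\cal X}_fF\rangle_E$. By (\ref{cont2}), the integral in (\ref{shear}) equals
\[
 \Eb\,\sigma(E)\,\bigl(f(h),\nabla_xF_y(x^{1+t})\bigr)+o(1)\,.
\]
We split
\[
 f(h)=\Theta(x^1)+\bigl[\Theta(x^{1+t})-\Theta(x^1)\bigr]+\bigl[f(h)-\Theta(x^{1+t})\bigr].
\]
We shall use the following bound, valid at $x$ and at $x^{1+t}$ for any random matrix $Z$ that does not depend on $y$:
\begin{equation}\label{spread}
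 \Eb\,|(Z,\nabla_xF_y)|\le(C+o(1))\Bigl(\frac{\Eb\|Z\|^2}{\kappa L}\Bigr)^{1/2}.
\end{equation}
It follows from (\ref{grad}), the Cauchy--Schwarz inequality, and $\int\|Z\,u(x-y)\|^2\,\dd y=\|u\|_{L^2}^2\|Z\|^2$.

{\it First term.} Given $x^1$ and $h$, the matrix $x^{1+t}$ is Gaussian with covariance ${\cal C}=(1-e^{-2t{\cal A}})/{\cal A}$, and ${\cal C}^{-1}\le{\cal A}+1/(2t)$. The direction $\Theta(x^1)$ is fixed under this conditioning, and $F$ is bounded. Gaussian integration by parts and (\ref{three}) bound this contribution by
\[
 C\,\bigl(\Eb\,(\Theta,{\cal C}^{-1}\Theta)\bigr)^{1/2}\le C\,(\delta+L/t)^{1/2}+o(1)\le C\delta^{1/4}+o(1)\,.
\]

{\it Second term.} By (\ref{displ}) and (\ref{spread}) it is at most $C(t\delta/\kappa L)^{1/2}+o(1)=C\delta^{1/8}+o(1)$.

{\it Third term.} It involves only the time $1+t$. By (\ref{cont}) and (\ref{cont2}) we may evaluate it at the lattice operator $x$. Write
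\[
 f(h)-\Theta=\tfrac12\{f(h),1-\chi\}+Z\,.
\]
The matrix $Z$ consists of the entries of $\frac12\{f(h),\chi\}$ with $|e_a-e_c|>\delta$, and of the part removed by the cutoff $\varsigma$. By (\ref{tail}) and (\ref{moments}),
\[
 \Eb\|Z\|^2\le C/\delta+C\,\Eb\,{\cal T}1_{{\cal T}>A}\le C/\delta
\]
if $A$ is large enough. By (\ref{spread}), $Z$ contributes at most $C\delta^{3/8}$.

In the anticommutator term, the factor $1-\chi$ stands next to one of the outer functions in (\ref{grad}). By (\ref{wegner}), this term contributes at most
\[
 C\sup_{|y|\le\kappa L}\Bigl(\int\Bigl(\frac{s^2}{L^2+s^2}\Bigr)^2\frac{\dd s}{1+(s-y)^2}\Bigr)^{1/2}\le C(\kappa^2+L^{-1/2})\le C\delta^{1/2}.
\]

Altogether, the integral in (\ref{shear}) is at most $C\delta^{1/8}+o(1)$. Since $\delta$ is arbitrary, Eq.~(\ref{shear}) is proved.

\section{The case of dilations}\label{secDil}

The other shear is an elementary symmetry. Since ${\cal V}_g=\ell^{-1}\sum_ig(x_i)\,\partial/\partial\varepsilon_i$, Gaussian integration by parts gives, for any local observable $F$,
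\[
 |\langle{\cal V}_gF\rangle_E|=\Bigl|\Bigl\langle F\,\ell^{-1}\sum_ig(x_i)\varepsilon_i\Bigr\rangle_E\Bigr|\le C\ell^{-1/2}.
\]
Apply this to ${\cal X}_fF$, and apply (\ref{shear}) to ${\cal V}_gF$. We get
\begin{equation}\label{comm}
 \int\bigl|\langle({\cal V}_g{\cal X}_f-{\cal X}_f{\cal V}_g)F\rangle_E\bigr|\,\varpi(E)\,\dd E=o(1)\,.
\end{equation}

Take $M\ge2$ and choose
\[
 g(s)=\frac s{1+s^2/M^2}\,,\quad f(s)=\frac s{1+s^2/M^4}\,,\quad q=\frac1{1+\ii x/M}\,,\quad Q=\frac1{1+\ii h/M^2}\,.
\]
The second derivatives of $F$ cancel in the commutator, and
\begin{equation}\label{comm2}
 ({\cal V}_g{\cal X}_f-{\cal X}_f{\cal V}_g)F=\bigl(\re\, Qg(x)Q,\nabla_xF\bigr)-\bigl(\re\, qf(h)q,\nabla_hF\bigr).
\end{equation}
On the other hand,
\begin{equation}\label{gen}
 -\ell\,\partial_\ell F=(x,\nabla_xF)-(h,\nabla_hF)\,.
\end{equation}
We show that (\ref{comm2}) tends to (\ref{gen}) in $L^1(\Eb)$ as $M\to\infty$, uniformly in $n$ and $\ell\ge2M^2$. Together with (\ref{comm}), this proves Eq.~(\ref{dil}). As before, we may assume that $\Phi$ has compact support.

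We need two commutator bounds. Put $\varrho(e)=1+\min(|e|,M^2)$, so that $|f|\le\varrho$. For $u,\phi\in{\cal R}$,
\begin{eqnarray}
 \Eb\,\|[Q,u(x)]\,\phi(h)\|^2&\le&C/M^2,\label{D1}\\
 \Eb\,\|\varrho(h)^{1/2}\,[q,\phi(h)]\,u(x)\|^2&\le&C\,(\log M)/M\,.\label{D2}
\end{eqnarray}
The first is (\ref{tail}) with $\omega=M^2$.

For the second, Poisson's formula represents $q$ as an average of translates:
\[
 q=\int P(y)\,\theta^y\,\dd y\,,\qquad \theta^y=\frac{-\ii M}{x-y-\ii M/2}\,,
\]
where $P\le C/M$ is the Cauchy density of width $M/2$. Apply Jensen's inequality. Then take the center $x_0+\ell y$ of $\theta^y$ as a new integration variable, and integrate over $y$, which now enters only through $u$. The left-hand side of (\ref{D2}) is bounded by
\begin{equation}\label{D2b}
 \frac C{Mn}\int_{\mathbb R}\dd x_0\int\varpi(E)\,\dd E\ \E\sum_{a,c}|\theta^0_{ac}|^2\,\varrho(e_a)\,|\phi(e_a)-\phi(e_c)|^2 .
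\end{equation}
With $\Delta=|e_a-e_c|\le2\max(|e_a|,|e_c|)$ we have
\[
 \varrho(e_a)\,|\phi(e_a)-\phi(e_c)|^2\le\frac{C\varrho(e_a)\,\Delta^2}{(1+e_a^2)(1+e_c^2)}\le\frac{C\min(\Delta^2,\Delta,M^2)}{1+\min(e_a^2,e_c^2)}\,.
\]
The last numerator is at most $C\sum_\omega\omega\min(1,\Delta^2/\omega^2)$, the sum being over the powers of two in $[1,2M^2]$. By (\ref{tail}) and (\ref{Dbound}), each $\omega$ contributes at most $C/M$ to (\ref{D2b}). This proves (\ref{D2}). Both bounds hold for $\bar Q$ and $\bar q$ as well.

Consider now a term (\ref{grad}) of $\nabla_xF$. It contributes
\[
 \Tr\bigl[g(x)\,(Qu\phi)\,W\,(\tilde\phi\tilde uQ)\bigr].
\]
Write $Qu\phi=uQ\phi+[Q,u]\phi$, and similarly on the right. There are three kinds of terms.
\begin{itemize}
\item The term with no commutator is $\Tr[(\tilde ugu)(Q\phi)W(\tilde\phi Q)]$. The functions $\tilde ugu$, $Q\phi$ and $\tilde\phi Q$ are uniformly bounded, and converge in $L^2$ to $\tilde u(s)\,s\,u(s)$, $\phi$ and $\tilde\phi$. By (\ref{wegner}), this term converges in $L^1$ to the corresponding term of $(x,\nabla_xF)$.
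\item In a term with one commutator, $g$ is absorbed by the bounded function $gu$ or $\tilde ug$. The commutator, with its adjacent function of $h$, is bounded by (\ref{D1}). The remaining product has Hilbert--Schmidt norm at most $C\nu$. The mean is $O(1/M)$.
\item The term with two commutators has mean at most $\sup|g|\cdot C/M^2\le C/M$.
\end{itemize}

The terms of $\nabla_hF$ are treated in the same way, with the roles of $x$ and $h$ interchanged and with (\ref{D2}) in place of (\ref{D1}). In the term with two commutators, we give each of them a factor $|f(h)|^{1/2}\le\varrho(h)^{1/2}$. The terms with one and with two commutators are then $O((\log M/M)^{1/2})$ and $O(\log M/M)$. This completes the proof of Theorem \ref{thm2}.

\section{The case of a closed sample}\label{secBox}

Theorem \ref{thm2} describes a segment that is coupled to the rest of the chain. We now show that loops also determine the levels of the isolated segment.

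In this section $E$ is fixed and $\ell$ is an integer. Limits mean that $\ell$, $x_0/\ell$ and $(n-x_0)/\ell$ tend to infinity. Let $B=\{i:0<x_i\le1\}$, and let $B^c$ be its complement. The submatrix $h_B$ has exactly the law of $\ell(H^{(\ell)}-E)$.

\begin{lemma}\label{lemB}
For $\im z>0$ and $\epsilon>0$ there is a fixed finite linear combination ${\cal P}$ of loops such that
\[
 \limsup\ {\rm Prob}\Bigl(\bigl|\Tr|h_B-z|^{-2}-{\cal P}\bigr|>\epsilon\Bigr)<\epsilon\,.
\]
\end{lemma}

The proof makes $B^c$ strongly absorbing, replaces it by a deterministic self-energy, and removes this self-energy by analytic continuation.

\subsection{The walls}

For $0<\alpha<\delta<1/2$, let $\zeta=\zeta_\delta$ be the projection onto the sites with $\delta<x_i<1-\delta$. Let $U$ be the set of sites with $x_i$ within distance $\alpha$ of $0$ or $1$.

Consider two matrices $K_1,K_2$ on the same set of sites, which is either $B$ or the whole chain. Each is obtained from $h$ by deleting some bonds and adding a deterministic complex potential whose imaginary part is at most $-\im z$. Suppose that $K_1-K_2$ is supported in $U\times U$, and that $\|K_1-K_2\|_{\rm op}/\ell$ is bounded in probability. We claim that
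\begin{equation}\label{wall}
 \|\zeta(K_1^{-1}-K_2^{-1})\zeta\|\to0\quad\mbox{in probability, as $\ell\to\infty$ and then $\alpha/\delta\to0$.}
\end{equation}

To see this, let $G=K_j^{-1}$, and let $G^U$ be obtained from it by replacing the Cauchy variables in $U$ with $-\ii\ell\gamma$. Choose $\theta$ equal to $1$ within distance $\alpha$ of the walls, equal to $0$ beyond distance $\delta$, and linear in the logarithm of the distance in between. In the limit, ${\cal D}(\theta)$ is at most a constant times the squared $H^{1/2}$ seminorm of this function. The seminorm is bounded by the Dirichlet integral of the radial extension to a half-plane around each wall, which is $C/\log(\delta/\alpha)$. Lemma \ref{lemC}(c), applied to $G^U$, gives
\[
 \limsup\ \ell\,\E\|1_UG^U\zeta\|^2\le C/\log(\delta/\alpha)\,.
\]
The matrix $G^U$ is the average of $G$ over the Cauchy variables in $U$. Comparing the Ward identities for $G$ and $G^U$, we find
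\[
 \im z\ \E\|(G-G^U)\zeta\|^2\le\ell\gamma\,\E\|1_UG^U\zeta\|^2 .
\]
Finally, the resolvent identity gives
\[
 \|\zeta(G_1^U-G_2^U)\zeta\|\le\|K_1-K_2\|_{\rm op}\,\|1_UG_1^U\zeta\|\,\|1_UG_2^U\zeta\|\,.
\]
These three bounds prove (\ref{wall}). Their constants do not depend on the size of the potentials.

\subsection{Proof of Lemma \ref{lemB}}

Below, ``close'' means close in the Hilbert--Schmidt norm, in probability. For large $\Lambda$ put
\[
 T=\zeta\,(h-z1_B-\ii\Lambda1_{B^c})^{-1}\zeta\,.
\]

{\it Step 1: removal of the exterior.} Delete the bonds between $B$ and $B^c$ that have both ends in $U$. Those of length between $2^{k-1}$ and $2^k$ involve at most $4\cdot2^k$ sites, and their entries in $H$ are Gaussian with standard deviation at most $C2^{-k}$. Their mean operator norm is therefore at most $C2^{-k/2}$. Summing over $k$, we see that (\ref{wall}) applies, and $T$ changes little if $\alpha$ is small.

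All remaining bonds between $B$ and $B^c$ have length at least $\alpha\ell$. In Appendix \ref{appB} we show that, as $\Lambda\to\infty$, they can be replaced by a deterministic diagonal matrix $\Sigma$ on $B$. It satisfies $\im\Sigma\ge0$ and $\|\Sigma\|_{\rm op}\le C/\alpha$. Moreover, $\zeta\Sigma$ converges uniformly to
\[
 \Sigma^0=b^2m(E)\,\zeta\,\Bigl(\frac1x+\frac1{1-x}\Bigr),
\]
where the number $m(E)$ depends only on $E$ and the ensemble. Thus, if first $\alpha$ is small and then $\Lambda$ is large, $T$ is close to $T_0$, where
\[
 T_s=\zeta\,(h_B-z-\Sigma+s\,\zeta\Sigma)^{-1}\zeta\,,\qquad0\le s\le1\,.
\]

{\it Step 2: removal of the self-energy.} We have $\|T_s\|_{\rm op}\le1/\im z$, and $T_{s+\tau}=T_s(1+\tau\,\zeta\Sigma\,T_s)^{-1}$. The Neumann series converges geometrically when $\tau\|\zeta\Sigma\|_{\rm op}\le\im z/2$. We pass from $s=0$ to $s=1$ in a number of such steps that does not depend on $\alpha$ or $\Lambda$.

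Hence $T_1$ is approximated, with an arbitrarily small error relative to $\|T_0\|$, by a polynomial in $T_0$ and $\zeta\Sigma$. The polynomial does not depend on $\alpha$ or $\Lambda$, and each of its monomials contains $T_0$. Also $\E\|T_0\|^2\le C$, by the Ward identity and Lemma \ref{lemC}(a). Since $\|T\|_{\rm op}\le1/\im z$, we conclude that $T_1$ is close to the same polynomial in $T$ and $\Sigma^0$.

{\it Step 3: the closed sample.} Put $G_B=(h_B-z)^{-1}$. The matrix inverted in $T_1$ differs from $h_B-z$ by $(1-\zeta)\Sigma$, which is supported within distance $\delta$ of the walls. Apply (\ref{wall}) with $(\delta,\delta')$ in place of $(\alpha,\delta)$. If $\delta/\delta'$ is small, $\zeta_{\delta'}T_1\zeta_{\delta'}$ is close to $\zeta_{\delta'}G_B\zeta_{\delta'}$. By (\ref{wegner}), the latter is close to $G_B$ if $\delta'$ is small.

The parameters are chosen in the order $\delta'$, $\delta$, the polynomial, $\alpha$, $\Lambda$.

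{\it Step 4: reduction to loops.} For large $\Lambda$ we have $|z-\ii\Lambda|<\Lambda$. With $R=(h-\ii\Lambda)^{-1}$, the series
\[
 T=\sum_{j\ge0}(z-\ii\Lambda)^j\,\zeta R\,(1_BR)^j\zeta
\]
converges geometrically. Thus $G_B$ is close to a finite sum of products $u_0(x)R\,u_1(x)\cdots R\,u_k(x)$ with $k\ge1$, where the $u_j$ are piecewise continuous with compact support.

Each $u_j$ can be approximated in $L^2$ by uniformly bounded functions from ${\cal R}$. By (\ref{wegner}) this changes the product little. The squared Hilbert--Schmidt norm of the resulting sum is a linear combination of loops, and $\|G_B\|^2=\Tr|h_B-z|^{-2}$. \hfill$\Box$

\medskip
Clearly the loops can be taken from a fixed countable family, by using rational functions with rational coefficients.

\subsection{Proof of Theorem \ref{thm1}}

Take any sequences $N_k\to\infty$ and $N_k\le N_k'\le\lambda N_k$. It suffices to prove convergence along a subsequence.

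Integrate (\ref{dil}) over $\log\ell$ from $\log N_k$ to $\log N_k'$. The integrand is bounded, by (\ref{moments}). A diagonal argument gives sizes $n_k$, with $n_k/N_k\to\infty$, such that
\[
 \int\bigl|\langle F\rangle_{E,\,\ell=N_k'}-\langle F\rangle_{E,\,\ell=N_k}\bigr|\,\varpi(E)\,\dd E\to0
\]
for all $F$ in a prescribed countable family. We take loops from the countable family above, and $\Phi$ from a countable set of smooth functions that is dense among continuous functions with compact support.

Along a further subsequence, the convergence holds for almost every $E$. Fix such an $E$. Loops are bounded in probability, so the joint laws of any finite set of them are asymptotically the same at the two scales. By Lemma \ref{lemB}, the same is true for any finite set of variables $\Tr|h_B-z|^{-2}$.

The functions $(1+e^2)/|e-z|^2$ are multiples of Poisson kernels on the circle $\mathbb R\cup\{\infty\}$. Their span is therefore dense in the continuous functions on this circle. Hence each $f_j$ is approximated by linear combinations of the functions $|e-z|^{-2}$, with an error at most $\epsilon/(1+e^2)$. All moments of $\Tr(1+h_B^2)^{-1}$ are bounded, by Lemma \ref{lemC}(b).

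It follows that ${\cal S}_{N_k'}(E)-{\cal S}_{N_k}(E)\to0$ for almost every $E$. The difference is bounded uniformly in $E$, and dominated convergence finishes the proof. \hfill$\Box$

\section{Examples}\label{secEx}

Both examples refer to the ensemble (\ref{model},\ref{profile}), with convergence in measure with respect to $E$.

\subsection{Level number variance and gap probability}

Let ${\cal N}_N(s)$ be the number of levels of $H^{(N)}$ in the window $[E,E+s/N]$. The mean density of the scaled levels is bounded, and so are the moments of ${\cal N}_N(s)$. Hence Theorem \ref{thm1} extends from continuous $f_j$ to indicators of intervals.

For each fixed $s$, the probability that the window is empty and the level number variance are therefore asymptotically the same at sizes $N$ and $N'\le\lambda N$. The same holds for the two-level correlation function, integrated against compactly supported continuous test functions. This is the quantity whose Fourier transform is expanded in Ref.~\cite{YK}. Whatever logarithms occur at individual orders in $b$, the exact function stops running with $\log N$.

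\subsection{Spreading of a wave packet}

For $\eta>0$ consider the loop
\[
 \Tr\bigl[u_1(x)(h-\ii\eta)^{-1}u_2(x)(h+\ii\eta)^{-1}\bigr].
\]
It is the energy-resolved Laplace transform of the probability of moving between two regions of size $\ell$ in a time of order $\ell/\eta$. By (\ref{dil}), in the order of limits of Theorem \ref{thm2}, its average is unchanged when lengths and times are multiplied by the same factor. This is a form of Chalker's dynamical scaling \cite{Cha}, with dynamical exponent one.

Equation (\ref{shear}) gives further identities that are not visible in the lattice model. With $r_j=(x-w_j)^{-1}$, $w_j\notin\mathbb R$, and functions $f,\phi_1,\phi_2\in{\cal R}$ of $h$, the simplest one is
\[
 \bigl\langle\Tr[r_1fr_1\,\phi_1\,r_2\,\phi_2]+\Tr[r_1\,\phi_1\,r_2fr_2\,\phi_2]\bigr\rangle_E\to0\,.
\]

\section{Conclusions}

We have proved that the level statistics of the orthogonal critical PLBRM with a Cauchy-broadened diagonal is asymptotically unchanged when the size is multiplied by a bounded factor. This holds at every coupling $b$, in measure with respect to the energy. The mechanism is an emergent symmetry between position and energy. The critical profile places the ensemble within a bounded relative entropy per site of a two-matrix model. The shear symmetry of that model is then restored at large scales, and shears generate dilations.

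The result has three limitations.

First, Theorem \ref{thm1} compares sizes whose ratio is bounded. It does not exclude an infinitely slow drift of the statistics with $\log N$. We have not proved that a single limit exists as $N\to\infty$, and we have not computed the level compressibility.

Second, the constants in Section \ref{secCauchy} diverge as $\gamma\to0$. The purely Gaussian diagonal of Ref.~\cite{YK} is therefore not covered, although Lemmas \ref{lemS} and \ref{lemR} do not need $\gamma>0$.

Third, Lemma \ref{lemC}(c) uses time-reversal symmetry, so the unitary class is not covered. In the almost unitary ensemble the Gaussian weight is not a function of $\|[X,H]\|$, and even the starting point of the method is absent. This is the case in which Ref.~\cite{YK} found an uncancelled logarithm.

\appendix

\section{Proof of Lemma \ref{lemC}}\label{appA}

{\it (a)} The matrix $G$ is bounded and analytic in each $c_j$ in the lower half-plane. By Poisson's formula, the average of any polynomial in its entries is obtained by the substitution $c_j\to-\ii\gamma_j$.

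\medskip
{\it (b)} Put $Y=w^{1/2}(\im G)\,w^{1/2}$. Since $\|\Gamma^{1/2}G\Gamma^{1/2}\|_{\rm op}\le1$, we have $0\le Y\le\mu$. We show that
\begin{equation}\label{subP}
 \E\det(1+\lambda Y)\le e^{\lambda a},\qquad\lambda\ge0\,.
\end{equation}
Fix all variables except $c_j$. Then $G=G'+g\,vv^T$, where $g=G_{jj}$, and where $G'$ and $v$ do not depend on $c_j$. The determinant is affine in $g$ and in $\bar g$ separately, so it has the form
\[
 d_0+\re(d_1g)+d_2|g|^2 .
\]
To find the sign of $d_2$, expand around an actual value of $g$. There $P=1+\lambda Y$ is real and positive definite. With $p=w^{1/2}v$,
\[
 d_2=\tfrac14\lambda^2\det P\,\Bigl(|p^TP^{-1}p|^2-(p^\dagger P^{-1}p)^2\Bigr)\le0\,.
\]
Hence the average of the determinant is at most its value at $\E g$, that is, at $c_j=-\ii\gamma_j$. This substitution only increases $\Gamma_j$, so it can be repeated for every site. At the end use $\det(1+\lambda Y)\le e^{\lambda\Tr Y}$. This proves (\ref{subP}).

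The choice $\lambda=1/\mu$ gives the first inequality in (b), since $1+y\ge2^y$ on $[0,1]$.

The two sides of (\ref{subP}) agree to first order in $\lambda$. At second order we get $\E[(\Tr Y)^2-\Tr Y^2]\le a^2$, so that ${\rm Var}\Tr Y\le\mu a$. For $Z=\Tr w(G-\check G)$, the argument of (a) gives $\E Z^2=0$. Therefore $\E|Z|^2=2\,{\rm Var}\Tr Y\le2\mu a$.

\medskip
{\it (c)} It suffices to treat real $\theta$. Let $\sigma_{1,2,3}$ be the Pauli matrices, and put $\sigma(\varphi)=\sigma_3\cos\varphi+\sigma_1\sin\varphi$. For small $\varphi$ consider
\[
 {\cal M}_\varphi=(K_0+c)\otimes1-\ii\sum_j\Gamma_j\,|j\rangle\langle j|\otimes\sigma(\varphi\theta_j)\,.
\]
The anti-Hermitian part of $\sigma_3{\cal M}_\varphi$ is definite, so ${\cal M}_\varphi$ and its restrictions to subsets of sites are invertible.

Because $K_0$ is {\it real}, the $2\times2$ blocks of ${\cal M}_\varphi$ are real quaternions. So is its Schur complement on a site $j$, which we write as $c_j+q_0-\ii\,\vec q\cdot\vec\sigma$ with real $q_0$ and $\vec q$. Its determinant is $(c_j+q_0)^2+|\vec q|^2$. For every unit vector $\vec n$,
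\begin{equation}\label{quat}
 \E_{c_j}\log\bigl((c_j+q_0)^2+|\vec q|^2\bigr)=\log\bigl(q_0^2+(|\vec q|+\gamma_j)^2\bigr)\ge\log\bigl(q_0^2+|\vec q+\gamma_j\vec n|^2\bigr).
\end{equation}
Choose $\vec n\cdot\vec\sigma=\sigma(\varphi\theta_j)$. The right-hand side then corresponds to omitting $c_j$ and replacing $\Gamma_j$ by $\Gamma_j+\gamma_j$. Doing this for all sites in turn gives a matrix $\check{\cal M}_\varphi$ with
\begin{equation}\label{logdet}
 \E\log|\det{\cal M}_\varphi|\ge\log|\det\check{\cal M}_\varphi|\,.
\end{equation}
At $\varphi=0$ the vector $\vec q$ is a positive multiple of $\vec n$, and (\ref{logdet}) is an equality.

We have ${\cal M}_0^{-1}=G\oplus\bar G$. Expanding in $\varphi$ and using the Ward identity, we obtain
\begin{eqnarray*}
 \log\Bigl|\frac{\det{\cal M}_\varphi}{\det{\cal M}_0}\Bigr|
 &=&\varphi^2\Bigl(-\sum_j\Gamma_j\theta_j^2\im G_{jj}+\sum_{i,j}\Gamma_i\Gamma_j\theta_i\theta_j|G_{ij}|^2\Bigr)+O(\varphi^3)\\
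 &=&-\frac{\varphi^2}2\sum_{i,j}\Gamma_i\Gamma_j|G_{ij}|^2(\theta_i-\theta_j)^2+O(\varphi^3)\,.
\end{eqnarray*}
The remainder is uniform in $c$, since $\|G\|_{\rm op}\le1/\min_j\Gamma_j$.

Put $\check\Gamma=\Gamma+{\rm diag}(\gamma_i)$. Comparing the terms of order $\varphi^2$ in (\ref{logdet}), we see that the left-hand side of (c) is at most
\[
 \|\check\Gamma^{1/2}[\theta,\check G]\check\Gamma^{1/2}\|^2=\|\check\Gamma^{1/2}\check G\,[K_0,\theta]\,\check G\check\Gamma^{1/2}\|^2 .
\]
It remains to use $\|\check\Gamma^{1/2}\check G\|_{\rm op}^2\le1/\min_j\check\Gamma_j$. \hfill$\Box$

\section{Elimination of an absorbing exterior}\label{appB}

Here we complete Step 1 in the proof of Lemma \ref{lemB}.

We first define $m(E)$. For an interval $I$ of $k$ sites put
\[
 m_I=k^{-1}\Tr(H^0_I-E-\ii\gamma)^{-1}.
\]
The bonds leaving $I$ have mean squared Hilbert--Schmidt norm at most $C\log(k+1)$. By the resolvent identity, coupling $I$ to an exterior with absorption at least $\gamma$ changes this normalized trace by $O(\sqrt{\log k/k})$ in mean. Splitting long intervals into short ones shows that
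\[
 m=m(E)=\lim_{k\to\infty}\E\,m_I
\]
exists. Clearly $\im m\ge0$.

Let $K$ be the matrix $h-z1_B-\ii\Lambda1_{B^c}$ with all bonds between $B$ and $B^c$ deleted. Let $V$ consist of those bonds between $B$ and $B^c$ that were kept in Step 1. Their variances are
\[
 s_{ij}=s^0_{ij}\,(1+\xi_{|i-j|})\,,\qquad s^0_{ij}=b^2/(x_i-x_j)^2\le b^2/\alpha^2 .
\]
We set $s_{ij}=s^0_{ij}=0$ for all other pairs. Define
\[
 \Sigma_i=\frac m\ell\sum_js^0_{ij}\quad(i\in B)\,,\qquad\Sigma_i=0\quad(i\in B^c)\,.
\]
This matrix has the properties stated in Step 1.

Let $V_\tau$, $0\le\tau\le1$, be the matrix Brownian motion with $V_1=V$. Put
\[
 G=G(\tau)=\bigl(K+V_\tau-(1-\tau)\Sigma\bigr)^{-1}.
\]
We must show that $\zeta G(1)\zeta$ is close to $\zeta G(0)\zeta=T_0$. It\^o's formula gives
\begin{equation}\label{ito}
 \dd G=-G\,\dd V\,G+G\,(s\circ G+D)\,G\,\dd\tau\,,\qquad D_i=\sum_js_{ij}G_{jj}-\Sigma_i\,.
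\end{equation}
Here $\circ$ is the entrywise product and $D$ is diagonal. In the rest of this appendix, constants may depend on $\alpha$ and $z$, but not on $\Lambda\ge1+\im z$ or on $\tau$.

Let ${\cal N}=\im\Tr1_BG$. Lemma \ref{lemC}(b) and the Ward identity give
\begin{equation}\label{Nb}
 \E{\cal N}^2\le C\,,\qquad\|G1_B\|^2\le C{\cal N}\,,\qquad\|1_{B^c}G1_B\|^2\le{\cal N}/\Lambda\,.
\end{equation}
We claim that
\begin{equation}\label{Db}
 \E\sup_{i\in B}|D_i|^2\le C/\Lambda+o(1)\,,\qquad\E\sup_{i\in B^c}|D_i|^2\le C\,.
\end{equation}

The part of $D_i$ that comes from $s-s^0$ is bounded, uniformly in $i$, by
\[
 C\Bigl(\sum_{r\ge\alpha\ell}\xi_r^2\Bigr)^{1/2}\Bigl(\sum_j\frac{|G_{jj}|^2}{1+x_j^2}\Bigr)^{1/2}.
\]
This is $o(1)$ in mean square, because $\E|G_{jj}|^2\le C\,\E\im G_{jj}\le C/\ell$.

The rest of $D_i$ is, on each of finitely many intervals, the value at $y=x_i$ of a smooth function $D(y)$. Its supremum is controlled by Sobolev's inequality, $\sup|D|^2\le C\int(|D|^2+|D'|^2)\,\dd y$. It therefore suffices to estimate $D(y)$ and $D'(y)$ at a fixed $y$.

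For $y$ in the exterior, they have the form $\Tr wG$, with $w$ supported in $B$ and $|w|\le C/(1+y^2)$. Lemma \ref{lemC}(b) and $|\check G_{jj}|\le1/(\ell\gamma)$ give the second bound in (\ref{Db}).

For $y$ in the interior, they have the form $\Tr w(G-m/\ell)$. Here $w$ is supported in $B^c$, is piecewise smooth, and satisfies $|w|\le C/(1+x^2)$. Apply Lemma \ref{lemC}(b) to the positive and negative parts of $w$, with $\mu=C/\Lambda$. This gives $\E|\Tr w(G-\check G)|^2\le C/\Lambda$.

It remains to check that the bounded variable $\Tr w(\check G-m/\ell)$ tends to zero in probability. Split $B^c$ into intervals $I$ of $k$ sites. In lattice units, the potentials $z$, $\Lambda$ and $\Sigma$ are $O(1/\ell)$. Hence $k^{-1}\Tr1_I\,\ell\check G$ differs from $m_I$ by $O(\sqrt{\log k/k})+o(1)$ in mean. The $m_I$ are independent, identically distributed and bounded. The law of large numbers as $\ell\to\infty$, followed by $k\to\infty$, proves the first bound in (\ref{Db}).

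Now multiply (\ref{ito}) by $\zeta$ on both sides, and use (\ref{Nb}) and (\ref{Db}).
\begin{itemize}
\item The martingale has mean squared norm at most $C\int_0^1\E\,\|G1_B\|^2\|1_{B^c}G1_B\|^2\,\dd\tau\le C/\Lambda$.
\item The term with $s\circ G$ has norm at most $C({\cal N}/\Lambda)^{1/2}$.
\item The term with $D1_B$ has norm at most $C\,{\cal N}^{1/2}\sup_B|D|$.
\item The term with $D1_{B^c}$ has norm at most $({\cal N}/\Lambda)\sup_{B^c}|D|$.
\end{itemize}
Therefore $\limsup\E\|\zeta(G(1)-G(0))\zeta\|\le C\Lambda^{-1/2}$, as required.

\begin{thebibliography}{99}

\bibitem{Shk} B.~I. Shklovskii, B. Shapiro, B.~R. Sears, P. Lambrianides and H.~B. Shore, Phys. Rev. B {\bf 47}, 11487 (1993).

\bibitem{BMP} D. Braun, G. Montambaux and M. Pascaud, Phys. Rev. Lett. {\bf 81}, 1062 (1998).

\bibitem{MF} A.~D. Mirlin, Y.~V. Fyodorov, F.-M. Dittes, J. Quezada and T.~H. Seligman, Phys. Rev. E {\bf 54}, 3221 (1996).

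\bibitem{ME} A.~D. Mirlin and F. Evers, Phys. Rev. B {\bf 62}, 7920 (2000).

\bibitem{Lev} L.~S. Levitov, Phys. Rev. Lett. {\bf 64}, 547 (1990).

\bibitem{YK} O. Yevtushenko and V.~E. Kravtsov, {\it Virial expansion for almost diagonal random matrices}, J. Phys. A {\bf 36}, 8265 (2003); cond-mat/0301395.

\bibitem{KYC} V.~E. Kravtsov, O. Yevtushenko and E. Cuevas, {\it Level compressibility in a critical random matrix ensemble: The second virial coefficient}, cond-mat/0510378.

\bibitem{KrYC} S. Kronm\"uller, O.~M. Yevtushenko and E. Cuevas, {\it Supersymmetric virial expansion for time-reversal invariant disordered systems}, arXiv:0910.0382.

\bibitem{JHKAV} S. Jiricek, M. Hopjan, V. Kravtsov, B. Altshuler and L. Vidmar, {\it Universal relation between spectral and wavefunction properties at criticality}, arXiv:2506.11675.

\bibitem{AM} M. Aizenman and S. Molchanov, Commun. Math. Phys. {\bf 157}, 245 (1993).

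\bibitem{FYY} J. Fan, F. Yang and J. Yin, {\it Localization lengths of power-law random band matrices}, arXiv:2604.12248.

\bibitem{vSW} P. von Soosten and S. Warzel, {\it The phase transition in the ultrametric ensemble and local stability of Dyson Brownian motion}, Electron. J. Probab. {\bf 23} (2018).

\bibitem{GR} P. Ghosal and G. Remy, {\it Quantum unique ergodicity and the critical crossover for 1-d Gaussian band matrices}, arXiv:2611.15085.

\bibitem{MNS} M. Moshe, H. Neuberger and B. Shapiro, Phys. Rev. Lett. {\bf 73}, 1497 (1994).

\bibitem{Joh} K. Johansson, Probab. Theory Relat. Fields {\bf 138}, 75 (2007).

\bibitem{KM} V.~E. Kravtsov and K.~A. Muttalib, Phys. Rev. Lett. {\bf 79}, 1913 (1997).

\bibitem{Hoppe} J. Hoppe, Ph.D. thesis, MIT (1982).

\bibitem{KKN} V.~A. Kazakov, I.~K. Kostov and N. Nekrasov, Nucl. Phys. B {\bf 557}, 413 (1999).

\bibitem{PY} P. Pechukas, Phys. Rev. Lett. {\bf 51}, 943 (1983); T. Yukawa, Phys. Rev. Lett. {\bf 54}, 1883 (1985).

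\bibitem{HS} R.~A. Holley and D.~W. Stroock, Commun. Math. Phys. {\bf 55}, 37 (1977).

\bibitem{GPV} M.~Z. Guo, G.~C. Papanicolaou and S.~R.~S. Varadhan, Commun. Math. Phys. {\bf 118}, 31 (1988).

\bibitem{Lloyd} P. Lloyd, J. Phys. C {\bf 2}, 1717 (1969).

\bibitem{Min} N. Minami, Commun. Math. Phys. {\bf 177}, 709 (1996).

\bibitem{GV} G.~M. Graf and A. Vaghi, Lett. Math. Phys. {\bf 79}, 17 (2007).

\bibitem{MW} N.~D. Mermin and H. Wagner, Phys. Rev. Lett. {\bf 17}, 1133 (1966); O.~A. McBryan and T. Spencer, Commun. Math. Phys. {\bf 53}, 299 (1977).

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, {\it Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014).

\bibitem{OV} F. Otto and C. Villani, J. Funct. Anal. {\bf 173}, 361 (2000).

\bibitem{Cha} J.~T. Chalker, Physica A {\bf 167}, 253 (1990).

\end{thebibliography}

\end{document}
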